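# Deterministic Parallel Integer Sort in n·poly(log log n) Work with Fetch-and-Add or Concurrent Writes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel integer sorts are built from counting sorts. Dong, Dhulipala, Gu, and Sun showed that the usual most-significant-digit construction sorts $n$ keys in $[r]$ in $O(n\sqrt{\log r})$ work. We show that for $n^4\le r\le n^{\log n}$ this bound is tight for all top-down hybrids of digit, pivot, and heavy-key distribution. We also show that a different use of counting sort has exponentially smaller overhead, with no sampling or hashing.

Our algorithm, LaneSort, is a parallel form of Han's multi-dividing technique that works for every word length $w\ge\log(n+r)$. It gives deterministic stable sorts with polylogarithmic span and

- $O(n(\log\log n)^2)$ work and $O(n)$ space, given unit-cost fetch-and-add;
- $O(n(\log\log n)^3)$ work and $n^{1+o(1)}$ space, given arbitrary concurrent writes.

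To our knowledge, the best earlier deterministic bound for all word lengths, with polynomial space and polylogarithmic span, was $O(n\sqrt{\log n})$. LaneSort also adapts to duplicates. A race-free, linear-space version takes $O(n(H/\sqrt w+(1+H)^\varepsilon))$ work for every fixed $\varepsilon>0$, where $H$ is the entropy of the key frequencies.

## 1 Introduction

The integer sort problem is to order $n$ records by keys in $[r]=\{0,\dots,r-1\}$. Parallel implementations solve it from the most significant digit (MSD) down: they counting sort on one digit and recurse on each bucket. Dong et al. [11] proved that this framework takes $O(n\sqrt{\log r})$ work. They also designed DovetailSort, which finds frequent keys by sampling and removes them from the recursion. Their work leaves two challenges.

**The Challenge of Long Keys.** *How much more than a counting sort must an integer sort cost?* A digit can be nearly constant within a bucket, so a distribution pass may achieve very little. At $r=n^{\log n}$, the MSD bound is no better than that of comparison sorting.

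Range reduction achieves $O(n\log\log n)$ work [2, 6], but it needs either randomized hashing or tables exponential in the key length. For deterministic algorithms with polynomial space and polylogarithmic span, the best bound we know for all word lengths is Han and Shen's $O(n\sqrt{\log n})$ [16]. It improves on Albers and Hagerup [1], and Han and He [15] save about a further $\sqrt{\log\log n}$ factor for small ranges. Han [13] obtained $n\cdot\mathrm{poly}(\log\log n)$ work, but only for words of $\Omega(\log^2 n)$ bits. The cost of deterministic sorting remains an obstacle in parallel derandomization [12].

**The Challenge of Duplicates.** *Can an integer sort profit from duplicates on every input without sampling?* Comparison sorting takes $\Theta(n(1+H))$ work when the key frequencies have entropy $H$ [18]. For DovetailSort, an improvement from duplicates is proved for two families of inputs, and it relies on randomness [11].

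**Our Contributions.** We give a deterministic reduction from integer sort to counting sort (Thm. 4.1). *If a possibly unstable counting sort with $n^{O(1/\log\log n)}$ buckets costs $c$ per record, then stably sorting full words costs $O(c(\log\log n)^2)$ per record.* The reduction is race-free, uses linear space, and preserves polylogarithmic span. Plugging in three counting sorts gives the last three rows of Tab. 1.

| Source | Work | Space | Memory access | Word length |
|---|---|---|---|---|
| [6] | $n\log\log r$ | $nr^{\varepsilon}$ | concurrent writes | any |
| [2] | $n\log\log n$ | exponential in $w$ | concurrent writes | any |
| [16] | $n\sqrt{\log n}$ | $n$ | race-free | any |
| [13] | $n(\log\log n)^2/\log\log\log n$ | $n$ | race-free | $\Omega(\log^2 n)$ |
| Thm. 4.7 | $n(\log\log n)^2$ | $n$ | fetch-and-add | any |
| Thm. 4.8 | $n(\log\log n)^3$ | $n^{1+o(1)}$ | concurrent writes | any |
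| Thm. 4.9 | $n(H/\sqrt w+(1+H)^\varepsilon)$ | $n$ | race-free | any |

**Table 1.** Deterministic integer sorts with polylogarithmic span. The $O(\cdot)$ is omitted.

We also prove that tuning the usual framework cannot give such bounds. For $r\ge n^4$, every top-down hybrid of digit, pivot, and heavy-key steps needs $\Omega(n\min\{\log n,\sqrt{\log r}\})$ work (Thm. 4.10).

Two central devices in LaneSort are due to Han [13, 14]. The first runs median-based three-way splits, as in multikey quicksort [5], on nested and increasingly dense packings of the keys. The second moves packed data by grouping words with equal label vectors and transposing them; see also [17]. Domingues [10] recently used related rounds in a sequential randomized sort.

We add two things. We formulate the technique so that it fits every word length and needs only an unstable counting sort to move data. We also give a parameter schedule that adapts to the entropy without knowing it, and that has constant overhead when many passes are needed.

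The results have limits. They do not reach the $O(n\log\log n)$ work of randomized parallel sorting or deterministic sequential sorting [2, 14]. The race-free worst case at $w=\Theta(\log n)$ remains $O(n\sqrt{\log n})$. For $w\le\log^{2-\delta}n$, our race-free worst case is $O(n\log n/\sqrt w)$. There the gain is only a $\mathrm{poly}(\log\log n)$ factor over running [13] on blocks inside a multiway mergesort. We make no claim about practical speed.

## 2 Preliminaries

**2.1 Notations.** Logarithms are base 2, and $n$ is sufficiently large. If the key of record $x$ occurs $n_x$ times, let $h_x=\log(n/n_x)$. The *entropy* of the input is $H=\frac1n\sum_x h_x\le\log n$, where the sum is over records. Tab. 2 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $s,\ j$ | size and recursion depth of a subproblem |
| $p$ | number of leading bits known to be common in a subproblem |
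| $T$ | number of pivot steps in a phase |
| $b,\ \Lambda$ | bits per character, characters per word |
| $\kappa$ | windows of $T$ characters per word |
| $\rho$ | ratio between consecutive packing densities |
| $e(\alpha)$ | number of "=" symbols in a label $\alpha$ |

**Table 2.** Notations.

**2.2 Computational Models.** We use binary fork-join parallelism with memory allocation [7]. *Work* counts all instructions, and *span* is the length of the longest dependence chain. Words have $w\ge\log(n+r)$ bits and support the usual arithmetic, shift, and Boolean operations. A record occupies $O(1)$ words. We treat an $O(w)$-bit value as one word, which costs a constant factor.

An algorithm is *race-free* if no two logically parallel instructions access the same word when one of them writes. We also consider two stronger models:

- With *arbitrary concurrent writes*, one of the competing writes succeeds. As is usual on the PRAM, fresh memory is zero.
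- With *fetch-and-add*, a thread atomically increments a word and receives its old value. This has unit cost, and contention is not charged.

A PRAM algorithm with polylogarithmic time can be run with $O(1)$ parallel loops per step. Its work is then its time–processor product, its span is polylogarithmic, and it is race-free if its writes were exclusive. In particular, we use the following deterministic race-free primitives with linear space and polylogarithmic span: prefix sums and median selection [8] in linear work, and stable comparison sort [9] in $O(s\log s)$ work.

**2.3 Counting Sort.** Let $c\ge1$, and let $\gamma\ge2$ be a power of two with $\gamma\log\gamma=O(w)$. A *$(\gamma,c)$-counting sort* receives $N\le n$ records with bucket ids in $[R]$, where $4\le R\le\min\{4^\gamma,n\}$. It orders them by id in $O(c(N+R))$ work and $\mathrm{polylog}(n)$ span. It need not be stable. The bucket boundaries can then be found in $O(N+R)$ work.

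**2.4 Packed Arrays.** Let $\Lambda$ be a power of two, $b\ge2$, and $\Lambda b=O(w)$. A *packed array* stores $b$-bit characters in the $\Lambda$ *lanes* of each word. The following operations are standard (see, e.g., [1, 2]).

**Lemma 2.1.** *Given masks computable in $\mathrm{poly}(\Lambda)$ time:*

1. *The lane-wise comparison, minimum, and maximum of two words take $O(1)$ operations.*
2. *A word whose lanes hold 2-bit values can be narrowed to $\Lambda$ contiguous 2-bit lanes in $O(\log\Lambda)$ operations.*
3. *A fixed permutation of $M$ lanes, where $M$ is a power of two and $\Lambda\le M\le\Lambda^2$, takes $O(\log\Lambda)$ operations per word.*

*Proof.* For (1), handle even and odd lanes separately. Set a sentinel bit above each lane of one word and subtract the other word. The surviving sentinels give the comparisons, and from these a selection mask.

For (2), use $\log\Lambda$ rounds. Each round shifts every second group of already narrowed values next to its neighbor.

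For (3), use a Beneš network [4]. Each of its $2\log M-1$ layers swaps selected pairs of lanes whose indices differ in one fixed bit. A layer takes $O(1)$ shifts and masks per word. ∎

Whenever we pack items, one thread assembles each output word, so packing creates no races.

## 3 The LaneSort Algorithm

LaneSort (Alg. 1) is a top-down distribution sort whose bucket ids are computed labels. A label records the outcomes of $T$ steps of multikey quicksort. Each step either consumes a character of the key or shrinks the subproblem by a constant factor. Performing the steps directly would cost $T$ per record. We perform them on packed pieces of the keys, and move the records only once.

Keys are viewed as $w$-bit strings followed by zeros. The initial call is LaneSort$(A,0,1)$. We call one execution of Lines 5–7 a *phase*.

```
Algorithm 1: LaneSort(A, p, j)
Input: records A whose keys share their first p bits; the depth j.

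1  if p ≥ w then return                              // all keys are equal
2  if |A| < 2^16 then return ComparisonSort(A)
3  set κ, T, Λ, b, ρ as in Sec. 3.1
4  if |A| < Λ^6 then return ComparisonSort(A)
5  X ← the T characters after bit p of each key      // Packing
6  L ← Label(X, T, T)                                // Labeling
7  counting sort A by the labels in L                // Distributing
8  parallel for each nonempty bucket A_α:            // Recursing
       LaneSort(A_α, p + e(α)·b, j + 1)
```

### 3.1 Step 1: Packing

Write $\lfloor z\rfloor_2$ for the largest power of two that is at most $z$. For $s=|A|$, set

$$
\kappa=\lfloor 2j\rfloor_2,\qquad
T=\Big\lfloor\min\{2^j,\ \gamma,\ \tfrac18\log s\}\Big\rfloor_2,\qquad
\Lambda=\kappa T,
$$

$$
b=2+\lfloor w/\Lambda\rfloor,\qquad
\rho=\big\lfloor\max\{2,\ \kappa/\log\Lambda\}\big\rfloor_2 .
$$

Then $j<\kappa\le2j$ and $T\ge2$. Since $\log\Lambda\le\log\kappa+j\le2\kappa$, we also have

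$$
\rho\le\kappa\qquad\text{and}\qquad\rho\log\Lambda\le4\kappa. \tag{1}
$$

The *window* of a record consists of the $T$ characters of $b$ bits that follow the first $p$ bits of its key. Line 5 packs $\kappa$ windows into each word.

### 3.2 Step 2: Labeling

Labels are strings over the ordered symbols $<,=,>$. They are stored in 2-bit lanes, $\Lambda$ to a word, with the first symbol most significant.

The procedure Label$(X,t,u)$ in Alg. 2 receives a packed array of strings that occupy $t$ lanes each. We call $t$ the *stride*. It performs $u\le t$ pivot steps and returns the labels, with the same stride and in the same order as $X$.

```
Algorithm 2: Label(X, t, u)

1  if u = 0 then return empty labels
2  if t = 1 then return Pivot(X)
3  t' ← max(1, t/ρ)
4  L ← Label(the first t' characters of each string, t', t')
5  {X_β} ← Split(X, L)                 // one packed array per label β
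6  parallel for each nonempty X_β:
7      drop the first e(β) characters of each string, padding with zeros
8      L_β ← Label(X_β, t, u − t')
9      prepend β to each label in L_β
10 return Collect({L_β})               // undoes the permutation of Line 5
```

**Pivot.** The input is a packed array of $N$ characters. If $N<\Lambda^2$, we unpack it and take its median as the pivot.

Otherwise, we cut it into blocks of $\Lambda$ full words and ignore the incomplete last block. We run Batcher's sorting network [3] on the words of each block, using lane-wise minima and maxima. The $(\Lambda/2)$-th word of a block then holds the medians of its $\Lambda$ lanes. We unpack all these medians, at most $N/\Lambda$ of them, and take their median as the pivot.

In both cases, we compare all $N$ characters with the pivot and narrow the outcomes to 2-bit lanes.

**Split and Collect.** Let $k=T/t'$. A *bundle* is a sequence of $k$ strings. It has $kt\le\rho T\le\Lambda$ characters, so it fits in a word. Its *type* is the concatenation of its $k$ labels, an integer in $[4^T]$. Split proceeds as follows.

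1. Cut $X$ into bundles of consecutive strings. Store each bundle as a record, together with its type and position, and counting sort the bundles by type.
2. Cut the bundles of each type into groups of $k$. A string outside a complete group is a *leftover*. There are at most $3^Tk^2+k\le4^TT^2$ leftovers.
3. Pack the complete groups consecutively. View each as a $k\times k$ matrix of strings whose rows are its bundles, and transpose it. The rows had the same type, so each new row has a single label, which can be read from that type.
4. Counting sort the new rows by label. Separately, store the leftovers one per record and counting sort them by label.
5. Form $X_\beta$ by packing the rows with label $\beta$, followed by the leftovers with label $\beta$.

Each of these moves records its source positions. Collect applies the inverse moves, in reverse order, to the label arrays.

### 3.3 Steps 3 and 4: Distributing and Recursing

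We unpack the labels, read them as integers in $[4^T]$, and counting sort the records. We then free the temporary arrays and recurse on the buckets. Equal keys always receive equal labels. A frequent key therefore ends up alone in a bucket that is already in its final position, and no merging step is needed.

## 4 The Theory of LaneSort

### 4.1 The Analysis for a General Counting Sort

**Theorem 4.1.** *Given a $(\gamma,c)$-counting sort, LaneSort sorts $n$ records in $\mathrm{polylog}(n)$ span. Its work is bounded both by*

$$
O\!\left(cn\left(\log^2(2+H)+\frac{H\log\gamma}{\gamma}\right)\right) \tag{2}
$$

*and, for every fixed $\varepsilon>0$, by*

$$
O\!\left(cn\left((1+H)^\varepsilon+\frac H\gamma\right)\right). \tag{3}
$$

*Outside the counting sorts, it is deterministic and race-free and uses $O(n)$ words. The counting sorts in progress at any time have total size $\sum(N+R)=O(n)$. If the counting sort is stable, so is LaneSort.*

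We first show that a phase makes progress, then count the phases, and finally bound their cost.

**Lemma 4.2.** *The buckets of a phase on $s$ records have the following properties.*

1. *If $\alpha$ precedes $\beta$ lexicographically, every key in $A_\alpha$ is smaller than every key in $A_\beta$.*
2. *The keys in $A_\alpha$ share their first $p+e(\alpha)b$ bits.*
3. *$|A_\alpha|\le(7/8)^{T-e(\alpha)}s$.*

*Proof.* For a label prefix $\alpha$, let $C_\alpha$ be the set of records whose labels begin with $\alpha$. Number the characters of a window from zero.

Every call Label$(X,t,u)$ satisfies the following invariant, where $\alpha$ is the prefix computed before the call. Its strings correspond exactly to $C_\alpha$, and their first $u$ characters are the window characters $e(\alpha),\dots,e(\alpha)+u-1$.

This holds for the top call. Line 4 keeps $\alpha$ and passes on $t'\le u$ characters, since $u$ is a positive multiple of $t'$. Line 8 extends the prefix to $\alpha\beta$. Dropping $e(\beta)\le t'$ characters leaves at least $u-t'$ correct ones, so the invariant is preserved.

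Hence the symbol after $\alpha$ comes from comparing character $e(\alpha)$ of all records in $C_\alpha$ with one common pivot. By induction on $|\alpha|$, the records in $C_\alpha$ agree on their first $e(\alpha)$ window characters. This proves (2). Applying it to the longest common prefix of two labels proves (1).

For (3), consider Pivot on $N\ge\Lambda^2$ characters. The complete blocks contain at least $N/2$ of them. At least half of the lane medians are at most the pivot, and each such median is at least half of the characters in its lane. Thus at least $N/8$ characters are at most the pivot. Symmetrically, at least $N/8$ are at least the pivot.

Each strict side therefore has at most $7N/8$ characters. The same holds for the exact median used when $N<\Lambda^2$. So each of the $T-e(\alpha)$ symbols other than "=" multiplies the size by at most $7/8$. ∎

**Lemma 4.3.** *Fix a record $x$, and let $h=h_x$ and $g=\min\{2+h,\gamma\}$. Then $x$ takes part in $J=O(h/\gamma+\log g)$ phases.*

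*Proof.* Call a phase *shrinking* if the label $\alpha$ of $x$ has $e(\alpha)<T/2$, and *advancing* otherwise.

Every subproblem containing $x$ contains all $n_x$ copies of its key. Hence $\log s$ decreases by at most $h$ in total. By Lem. 4.2, a shrinking phase decreases it by at least $(T/2)\log(8/7)>T/11$. In particular, $T\le11h$ in such a phase. There are three cases.

- If $T=\gamma$, the decrease exceeds $\gamma/11$. This happens at most $11h/\gamma$ times.
- If $T=2^j$, then $2^j\le\min\{11h,\gamma\}\le11g$. This happens $O(\log g)$ times.
- Otherwise, the choice of $T$ gives $\log s<16T\le176g$, and the phase decreases $\log s$ by at least a $1/176$ fraction. Since $\log s\ge16$ in every phase, this happens $O(\log g)$ times.

The number of shrinking phases is therefore $S=O(h/\gamma+\log g)$.

An advancing phase at depth $j$ increases $p$ by at least

$$
Tb/2\ \ge\ w/(2\kappa)\ \ge\ w/(4j).
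$$

Suppose there are $a\ge1$ advancing phases. The $i$-th has depth at most $S+i$, and $p<w$ still holds after the first $a-1$. Thus

$$
4>\sum_{i=1}^{a-1}\frac1{S+i}\ge\ln\frac{S+a}{S+1},
$$

and $J=S+a<55(S+1)$. ∎

These two lemmas do not depend on the cost of word operations. They show that in every phase

$$
\Lambda\le2J\gamma=O(\log n+\gamma\log\gamma)=O(w).
$$

Hence $\Lambda b\le w+2\Lambda=O(w)$, and Lem. 2.1 applies.

Also $\Lambda=O(\log^2n)$, because $J$ and $T$ are both $O(\log n)$. The masks of Lem. 2.1 depend only on the triple $(\kappa,T,t)$. We compute them for all possible triples in advance, in $\mathrm{polylog}(n)$ sequential time.

**Lemma 4.4.** *Pivot on $N$ characters takes $O(N\log^2\Lambda/\Lambda+\Lambda^2)$ work, $O(N/\Lambda+\Lambda^2)$ space, and $\mathrm{polylog}(n)$ span.*

*Proof.* Batcher's network takes $O(\Lambda\log^2\Lambda)$ operations per block of $\Lambda^2$ characters, and the blocks are processed in parallel. Selection runs on at most $\max\{N/\Lambda,\Lambda^2\}$ values. Copying the pivot into all lanes takes $O(\Lambda)$ operations. Comparing and narrowing take $O(\log\Lambda)$ per word. ∎

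**Lemma 4.5.** *Consider a call to Label on $N$ strings with $t>1$ and $u>0$. Excluding its recursive calls with $u>0$, it takes $O(c(Nt'/T+4^T\Lambda^2))$ work and $\mathrm{polylog}(n)$ span. Its arrays and the inputs to its counting sorts occupy $O(Nt'/T+4^T\Lambda^2)$ words.*

*Proof.* There are at most $N/k=Nt'/T$ bundles and at most $4^TT^2$ leftovers. Extracting, sorting, and repacking them is within the bound. Each type is a contiguous field of $L$, so it is read in $O(1)$ operations.

The transposition is a fixed permutation on blocks of $\max\{\Lambda,k^2t\}\le\Lambda^2$ lanes. Line 4 applies a fixed permutation to each word to bring the wanted characters to its front, and concatenates these fronts. By Lem. 2.1, both take $O(\log\Lambda)$ operations per word. Using $t\le\rho t'$ and (1),

$$
\frac{Nt}{\Lambda}\log\Lambda\ \le\ \frac{Nt'}{T}\cdot\frac{\rho\log\Lambda}{\kappa}\ \le\ \frac{4Nt'}{T}.
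$$

Rounding up to whole blocks adds $O(\Lambda\log\Lambda)$.

Lines 7 and 9, and any calls with $u=0$, take $O(1)$ operations per word. Building their masks takes $O(\Lambda)$ operations for each of at most $3^T$ labels. Collect costs no more than Split.

Every step is a counting sort, a prefix sum, or a parallel loop whose body has $\mathrm{poly}(\Lambda)$ instructions. This gives the span. ∎

**Lemma 4.6.** *A phase on $s$ records takes $O(cs(1+\log_\rho T))$ work and $\mathrm{polylog}(n)$ span. Outside the counting sorts, it uses $O(s)$ words.*

*Proof.* We count only calls with $u>0$. There are $\lceil\log_\rho T\rceil$ strides larger than 1. A record takes part in $T/t'$ calls of stride $t>1$. The first term of Lem. 4.5 therefore sums to $O(cs)$ for each stride.

A record also takes part in $T$ calls to Pivot. The first term of Lem. 4.4 sums to $O(s\log^2\Lambda/\kappa)$. By (1),

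$$
\frac{\log^2\Lambda}{\kappa}
=O\!\left(\frac{\log^2\kappa+\log^2T}{\kappa}\right)
=O\!\left(1+\frac{\log T}{\rho}\right)
=O(1+\log_\rho T).
$$

It remains to add the terms that do not depend on $N$. A call is determined by its stride and the label prefix computed before it. There are thus at most $(1+\log T)3^T$ calls, and these terms total $O(c\,12^T\Lambda^3)$. This is $O(cs)$, because $T\le\frac18\log s$ gives $12^T\le\sqrt s$, and Line 4 of Alg. 1 gives $\Lambda^3\le\sqrt s$.

For space, a record belongs to at most $t/t'$ active calls of stride $t>1$. Each uses $O(t'/T)$ words per record, so this stride uses $O(t/T)$ words per record. The sum over all strides is $O(1)$. Pivot uses $O(1/\Lambda)$ words per record, and the additive terms again total $O(s)$.

A dependence chain passes through at most $T/t'$ calls of each stride $t>1$ and $T$ calls to Pivot. This is $O(T)$ calls, each of polylogarithmic span. ∎

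*Proof of Thm. 4.1.* Correctness follows from Lem. 4.2. Records move only in Line 7 of Alg. 1 and in the stable base cases, so a stable counting sort makes LaneSort stable. The span follows from Lems. 4.3 and 4.6.

Simultaneous phases work on disjoint records, so their arrays and counting sort inputs occupy $O(n)$ words. A phase at depth $j$ has at least $\Lambda^6\ge j^6$ records. Hence the recursion tree has $O(n)$ nodes, and its bookkeeping also fits in $O(n)$ words.

For the work, fix a record and use $h,g,J$ from Lem. 4.3. Its share of a base case is $O(1+\log\Lambda)=O(1+J)$.

In each of its phases, $\log T=O(\log g)$. This is immediate if $g=\gamma$. Otherwise $h<\gamma$, and then $\log T\le J=O(\log g)$. By Lem. 4.6, the record is charged

$$
O\big(c(1+J)\log g\big)=O\!\left(c\left(\frac{h\log\gamma}{\gamma}+\log^2(2+h)\right)\right).
$$

The function $\ln^2(\mathrm e+h)$ is concave for $h\ge0$. Summing over the records and applying Jensen's inequality gives (2).

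For (3), we may assume $\varepsilon\le1$, and we let constants depend on $\varepsilon$. The phases with $j<g^{\varepsilon/2}$ charge the record $O(cg^{\varepsilon/2}\log g)=O(cg^\varepsilon)$ in total.

In any later phase, $\kappa>g^{\varepsilon/2}$, so $\log T=O(\log\kappa)$ and $\log\Lambda=O(\log\kappa)$. Then $\rho=\Omega(\kappa/\log\kappa)$. Together with $\rho\ge2$, this gives $\log_\rho T=O(1)$, so the phase charges only $O(c)$.

The total charge is $O(c(g^\varepsilon+J))=O(c((1+h)^\varepsilon+h/\gamma))$. Jensen's inequality gives (3). ∎

### 4.2 The Analysis for Three Counting Sorts

For the first two results, let $\gamma=\lfloor\log n/\log\log n\rfloor_2$. Then (2) becomes $O(cn\log^2(2+H))$. Indeed, $H\log\gamma/\gamma$ is $O(1)$ when $H\le\sqrt{\log n}$, and otherwise it is $O((\log\log n)^2)=O(\log^2H)$.

**Theorem 4.7.** *With unit-cost fetch-and-add, $n$ one-word keys can be sorted stably, without randomness, in $O(n(\log\log n)^2)$ work, $\mathrm{polylog}(n)$ span, and $O(n)$ space. If stability is not required, the work is $O(n\log^2(2+H))$. These bounds hold for every schedule.*

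*Proof.* Each record applies fetch-and-add to the counter of its bucket and keeps the returned offset. A prefix sum over the counters then gives every record a distinct destination. This is an unstable $(\gamma,1)$-counting sort in linear space. The analysis in Sec. 4.1 holds for any order within buckets, so Thm. 4.1 gives the second claim.

For stability, append to each key its input position. The new keys are distinct, fit in two words, and have entropy $\log n$. ∎

The other two results use the usual blocked counting sort. Suppose that $R$ integers in $[R^2]$ can be sorted in $O(cR)$ work and polylogarithmic span. Cut the input into blocks of $R$ records, padding the last, and sort each block by the pair (id, offset in the block). The run boundaries give an $\lceil N/R\rceil\times R$ matrix of counts. A prefix sum over this matrix in id-major order gives the destinations. This is a stable counting sort with $O(c(N+R))$ work.

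**Theorem 4.8.** *With arbitrary concurrent writes, $n$ one-word keys can be sorted stably and deterministically in $\mathrm{polylog}(n)$ span, $n^{1+O(1/\log\log n)}$ space, and*

$$
O\big(n\log\log n\cdot\log^2(2+H)\big)=O\big(n(\log\log n)^3\big)
$$

*work.*

*Proof.* Bhatt et al. [6] deterministically sort $N$ integers in $[M]$ on an arbitrary-write CRCW PRAM. They use $O(\log N/\log\log N+\log\log M)$ time, time–processor product $O(N\log\log M)$, and space polynomial in $N+M$. Applying this to the blocks gives a stable $(\gamma,\log\log n)$-counting sort. Thm. 4.1 then gives the work and span.

Since $R\le4^\gamma$, a call needs $(N+R)2^{O(\gamma)}$ words. By (2) with $c=1$, the sum of $N+R$ over all calls is $O(n(\log\log n)^2)$. The space bound therefore holds even if every call receives fresh memory. ∎

**Theorem 4.9.** *There is a deterministic, stable, race-free sort for one-word keys with $\mathrm{polylog}(n)$ span, $O(n)$ space, and*

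$$
O\big(n(H/\sqrt w+(1+H)^\varepsilon)\big)
$$

*work for every fixed $\varepsilon>0$. If $w\le\log^{2-\delta}n$ for a fixed $\delta>0$, its worst-case work is $O(n\log n/\sqrt w)$.*

*Proof.* Let $\gamma=\lfloor\sqrt w\rfloor_2$. Han and Shen [16] deterministically sort $N$ integers in $[M]$ on an EREW PRAM in $O(\log N)$ time, with linear operations and space, using words of $O(\log M\log N)$ bits. For a block, this word length is $O(\log^2R)=O(\gamma^2)=O(w)$.

We obtain a stable, race-free, linear-space $(\gamma,1)$-counting sort, and (3) gives the first bound. For the second, take $\varepsilon=\delta/2$ and use $H\le\log n$. ∎

### 4.3 The Limit of the Usual MSD Framework

A *top-down hybrid* starts with all records in one subproblem. It refines subproblems until each contains only one distinct key. On a subproblem of size $s$, it may take any of the following steps.

- A *digit step* distributes by $\beta$ consecutive bits, where all earlier bits are common to the subproblem. It costs $s+2^\beta$.
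- A *pivot step* distributes by comparison with fewer than $2^\beta$ pivots, where $\beta\ge1$. It creates at most $2^{\beta+1}$ buckets and costs $\beta s$.
- A *heavy-key step* gives at most $\sqrt s$ chosen keys their own buckets. It costs $s$.

All choices may depend on the entire input, and combining sorted buckets is free. A comparison-sort base case is a pivot step. The model thus covers the MSD framework and DovetailSort as analyzed in [11], as well as variable digit widths, prefix skipping, and samplesort.

**Theorem 4.10.** *Let $n$ be a power of two and $r\ge n^4$. There are $n$ distinct keys in $[r]$ on which every top-down hybrid has cost $\Omega(n\min\{\log n,\sqrt{\log r}\})$.*

*Proof.* Let $m=\log n$ and $d=\min\{m,\lfloor\frac12\sqrt{\log r}\rfloor\}$. Take all bit strings

$$
u\ 0^{2m}\ y_10^{d-1}\ y_20^{d-1}\cdots y_d0^{d-1},
\qquad u\in\{0,1\}^{m-d},\quad y_i\in\{0,1\}.
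$$

There are $n$ of them, and their length is at most $3m+d^2\le\log r$. Keys with the same $u$ form a *group*.

Let $a_x$ be the number of records that share both the group and the current subproblem of $x$, including $x$. Let $\Phi=\sum_x\log a_x$. Initially $\Phi=nd$, and at the end $\Phi=0$. We show that each step decreases $\Phi$ by at most a constant times its cost.

Any step on $s$ records decreases $\Phi$ by at most $sd$. If it creates $B$ nonempty buckets, the decrease is also at most $s\log B$, because a distribution on $B$ outcomes has entropy at most $\log B$. This settles pivot steps.

Isolating one record decreases $\Phi$ by at most $\log s+2$. Since the keys are distinct, a heavy-key step decreases it by at most $\sqrt s(\log s+2)=O(s)$.

Now consider a digit step on a subproblem that meets several groups. The digit must begin no later than the last bit of $u$. If $\beta\le2m$, it contains no $y_i$, and $\Phi$ is unchanged. Otherwise, the cost exceeds $n^2\ge sd$.

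Finally, consider a digit step within one group, so that $s\le2^d$. If $\beta\le2d$, the digit contains at most two of the $y_i$, and the decrease is at most $2s$. Otherwise, the cost exceeds $4^d\ge sd$. ∎

The $O(n\sqrt{\log r})$ bound of [11] is therefore tight for this class when $n^4\le r\le n^{\log n}$. LaneSort lies outside the class because it performs $T$ pivot steps for $O(c\log T)$ work per record.

## 5 Conclusion

Counting sort supports a much faster parallel integer sort than the digit-by-digit framework can deliver. With fetch-and-add and linear space, or with concurrent writes and almost linear space, deterministic stable sorting takes $n\cdot\mathrm{poly}(\log\log n)$ work and polylogarithmic span for every word length. Any faster race-free counting sort carries over to full-word keys through Thm. 4.1, at a loss of at most $O((\log\log n)^2)$.

Two questions remain open here. One is whether deterministic polylogarithmic-span sorting can reach $O(n\log\log n)$ work in polynomial space for every word length. The other is whether a deterministic race-free counting sort with $n^{\Theta(1/\log\log n)}$ buckets can cost $\log^{1/2-\Omega(1)}n$ per record when $w=\Theta(\log n)$.
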